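# Two Derivative-free Methods with the Best Attainable Residual for Inconsistent Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone map $G$ need not vanish on a given closed convex set $\Gamma$. We determine how close an efficient method can come to the least residual $\min_\Gamma\|G\|$. For strongly monotone Lipschitz maps with condition number $\kappa>1$, the answer is an explicit factor $\rho(\kappa)$ with $\rho(\kappa)^2=\kappa-\frac23+O(1/\kappa)$. Derivative-free projection methods reach every larger factor in a number of evaluations that does not depend on the dimension. Every smaller factor requires exponentially many evaluations and is NP-hard to reach, even when $\Gamma$ is a half-space. We also find the exact threshold for merely monotone maps whose least residual is small.

## 1 Introduction

Consider the system
$$G(x)=0,\qquad x\in\Gamma, \tag{1}$$
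where $G:\mathbb R^n\to\mathbb R^n$ is monotone and $\Gamma$ is closed and convex. In equilibrium models, $\Gamma$ encodes requirements such as signs or capacities. An error in the data can move every zero of $G$ out of $\Gamma$, and (1) is then inconsistent.

Large instances of (1) are usually treated by the projection technique of Solodov and Svaiter [3], adapted to constraints in [4]. Write $G_k=G(x_k)$. From a direction $p_k$, these methods compute
$$z_k=x_k+\alpha_kp_k,\qquad x_{k+1}=\Pi_\Gamma\Big(x_k-\gamma\frac{G(z_k)^T(x_k-z_k)}{\|G(z_k)\|^2}G(z_k)\Big),\qquad 0<\gamma<2. \tag{2}$$
Sabi'u et al. [5] and Zheng et al. [6] used conjugate gradient directions, and Hamiss, Alshahrani and Syed [1] generalized both choices. The assumptions listed in [1] are that $\Gamma$ is nonempty and that $G$ is Lipschitz, and the conclusion is $\liminf\|G_k\|=0$. The proofs also use monotonicity and a zero in $\Gamma$, and the later paper [2] assumes both explicitly. This suggests a question. If $G$ is monotone but $\Gamma$ is only known to be nonempty, how small can $\|G_k\|$ be made?

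Let $G$ be $\mu$-strongly monotone and $L$-Lipschitz, with $\kappa=L/\mu$. For nonlinear $G$, minimizing $\|G\|$ over $\Gamma$ is in general a nonconvex problem. The standard substitute is the variational inequality for $(G,\Gamma)$, for which near-optimal methods are known [7]. However, its solution can miss the least residual by a factor $\kappa$. For example, take
$$G(x)=\begin{pmatrix}\mu&\sqrt{L^2-\mu^2}\\-\sqrt{L^2-\mu^2}&\mu\end{pmatrix}x-\begin{pmatrix}1\\0\end{pmatrix},\qquad \Gamma=\{x_1\le0\}.$$
The variational inequality is solved by $x=0$, with residual $1$, while the least residual is $1/\kappa$.

We know of no earlier work on the best factor that can be guaranteed. To state it, put
$$\omega=\sqrt{\frac{L-\mu}{L+\mu}},$$
and let $\kappa_0\approx2.38$ be the root of $\sqrt{\kappa^2-1}\,\tanh(\pi\omega/4)=1$. Define
$$\rho(\kappa)=\frac1{\sin\psi},$$
where $\psi\in(0,\pi/2)$ is given by
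$$\begin{cases}\sqrt{\kappa^2-1}\,\tan\psi\,\tanh(\omega\psi)=1,&\kappa\ge\kappa_0,\\[4pt] \tan\psi=\dfrac{1-V^2}{\omega^2+2V-V^2},\quad V=\omega\tanh\dfrac{\pi\omega}4,&1<\kappa<\kappa_0.\end{cases} \tag{3}$$
Thus $\rho(2)\approx1.29$, $\rho(\kappa_0)=\sqrt2$, $\rho(10)\approx3.07$ and $\rho(100)\approx9.97$. Expanding (3) gives $\psi^{-2}=\kappa-1+O(1/\kappa)$, and so $\rho^2=\kappa-\frac23+O(1/\kappa)$.

The results are the following.

(i) Two derivative-free projection methods, one for each range of $\kappa$, come within the factor $(1+\varepsilon)\rho(\kappa)$ of the least residual. Their evaluation counts do not depend on $n$ (Theorems 1 and 2).

(ii) Any smaller factor than $\rho(\kappa)$ requires a number of evaluations exponential in $n$, even for randomized algorithms (Theorem 3).

(iii) For explicitly given maps, reaching any smaller factor is NP-hard (Theorem 4).

(iv) Suppose that $\mu=0$ and that some feasible point within distance $R$ of $x_0$ has residual at most $\delta\le0.4LR$. Then (i) and (ii) have exact analogues, with a threshold asymptotic to $2\sqrt{LR\delta}$ as $\delta/(LR)\to0$.

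The main tool is a sharp inequality between the values of $G$ at three points. Ryu et al. [8] showed that the two-point inequalities defining this class of maps do not characterize its finite samples. Rubbens and Hendrickx [9] strengthened such inequalities by inserting auxiliary points. We insert a whole curve of points. Both the curve and the extremal map are adapted from the fans in Michell's least-weight trusses [10]. The lower bounds use the hidden-direction argument of Nemirovski and Yudin [11] and the known difficulty of approximating radii of convex bodies [12, 13].

Section 2 derives and analyzes the two methods. Section 3 constructs test problems on which no efficient method does better. A short conclusion follows.

## 2 Derivative-Free Methods for Inconsistent Equations

We fix $0\le\mu<L$ and $\delta>0$, and make two assumptions.

- **(A1)** $\Gamma$ is closed and convex, and contains a point $\hat x$ with $\|G(\hat x)\|\le\delta$.
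- **(A2)** For all $x,x'\in\mathbb R^n$,
$$(G(x)-G(x'))^T(x-x')\ge\mu\|x-x'\|^2,\qquad \|G(x)-G(x')\|\le L\|x-x'\|.$$

Put $S=L+\mu$ and
$$e(s)=(\cos s,\sin s),\quad f(s)=(-\sin s,\cos s),\quad h(s)=\cosh\omega s,\quad v(s)=\frac{h'(s)}{h(s)}.$$
We will use the identities
$$e'=f,\quad f'=-e,\quad v'=\omega^2-v^2,\quad S(1+\omega^2)=2L,\quad \mu(1+\omega^2)=L(1-\omega^2).$$
For an angle $\chi\in(0,\pi/4]$, write
$$H=h(\chi),\qquad V=v(\chi)<1,\qquad E=SV-\mu\cot\chi .$$
The angle $\chi$ and the target residual $r$ are chosen according to three cases.

- **Case I:** $\mu>0$ and $\kappa\ge\kappa_0$. Take $\chi=\psi$ and $r=\rho(\kappa)\delta$. By (3), $\chi\le\pi/4$ and $E=0$.
- **Case II:** $\mu=0$, $\|x_0-\hat x\|\le R$ and $\delta\le0.4LR$. Define $\chi$ and $r$ by
$$\delta=LR\,\frac{\sin\chi\tan\chi}{\cosh^2\chi},\qquad r=LR\Big(\tanh\chi+\frac{\tan\chi}{\cosh^2\chi}\Big). \tag{4}$$
- **Case III:** $\mu>0$ and $\kappa<\kappa_0$. Take $\chi=\pi/4$ and $r=\rho(\kappa)\delta$. Then $-\mu<E<0$.

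The first fraction in (4) has logarithmic derivative $2\cot\chi+\tan\chi-2\tanh\chi>0$, and it exceeds $0.4$ at $\pi/4$. So $\chi$ is well defined in Case II, and $r=2\sqrt{LR\delta}\,\big(1+O(\delta/(LR))\big)$.

### 2.1 A Method with One Trial Point

Define
$$I=L\int_0^\chi(h^2\cos2s-hh'\sin2s)\,ds,\qquad J=L\int_0^\chi(h^2\sin2s+hh'\cos2s)\,ds.$$
On $[0,\pi/4]$ we have $1\le h^2\le1.76$ and $0\le v(s)\le s$. Also $\int_0^\chi\cos2s\,ds\ge2\chi/\pi$ and $\int_0^\chi s\sin2s\,ds\le\chi/\pi$. Hence
$$0.24\,L\chi/\pi\le I\le1.76\,L\chi. \tag{5}$$

**Lemma 1.** *Assume (A2). For $x,a,b\in\mathbb R^n$, put $x^+=x+\frac{H}{\sin\chi}b$ and $T=-a\sin\chi+b\cos\chi$. Then*
$$H\,(G(x^+)-G(x))^TT-(G(x+a)-G(x))^Tb\ \ge\ I(\|b\|^2-\|a\|^2)-2J\,a^Tb-EH^2\|T\|^2. \tag{6}$$

*Proof.* Consider the planar curves
$$y=he+h'f,\qquad \bar y=he-h'f.$$
They satisfy $y(0)=(1,0)$, $y'=(1+\omega^2)hf$ and $(hf)'=-\bar y$. Let $B$ be the matrix with columns $a,b$, and put $D(s)=G(x+By(s))-G(x)$.

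The function $D$ is Lipschitz, and (A2) gives $D'^TBy'\ge\mu\|By'\|^2$ almost everywhere. Therefore
$$h\,D'^TBf\ge L(1-\omega^2)h^2\|Bf\|^2 .$$
Since $\|D\|\le L\|By\|$, we also have
$$D^TB\bar y\le\tfrac L2\big(\|By\|^2+\|B\bar y\|^2\big)=L\big(h^2\|Be\|^2+h'^2\|Bf\|^2\big).$$
Now $(hh')'=\omega^2h^2+h'^2$ and $(\|Bf\|^2)'=-2(Be)^TBf$. The two estimates thus give
$$\frac{d}{ds}\Big[h\,D^TBf+Lhh'\|Bf\|^2\Big]\ge L\Big[h^2\big(\|Bf\|^2-\|Be\|^2\big)-2hh'(Be)^TBf\Big].$$
Substitute
$$\|Bf\|^2-\|Be\|^2=(\|b\|^2-\|a\|^2)\cos2s-2a^Tb\sin2s,$$
$$2(Be)^TBf=(\|b\|^2-\|a\|^2)\sin2s+2a^Tb\cos2s,$$
and integrate over $[0,\chi]$. As $Bf(0)=b$ and $Bf(\chi)=T$, we obtain
$$H\,D(\chi)^TT+LH^2V\|T\|^2-(G(x+a)-G(x))^Tb\ge I(\|b\|^2-\|a\|^2)-2J\,a^Tb. \tag{7}$$

Finally, let $m=H(\cot\chi-V)>0$. Then $y(\chi)+mf(\chi)=(0,H/\sin\chi)$, so $x^+=x+By(\chi)+mT$. By (A2),
$$(G(x^+)-G(x)-D(\chi))^TT\ge\mu m\|T\|^2=H(LV-E)\|T\|^2. \tag{8}$$
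Adding $H$ times (8) to (7) proves (6). ∎

Let $\theta=I/\cos^2\chi$ in Case I and $\theta=\frac L2\tan\chi$ in Case II. In both cases put
$$\Theta=\theta+EH^2,\qquad \alpha=\frac{H\sin\chi}{\theta+\Theta},\qquad c=H\cos\chi-1+\alpha(2J-\Theta\sin2\chi).$$
The vector that replaces $G(z_k)$ in (2) is
$$d(x)=G\big(x-\alpha G(x)\big)+c\,G(x). \tag{9}$$
We also need the constants
$$\Delta=\Theta\cos^2\chi-I,\qquad \sigma=\frac{H\alpha^2(\theta+\Delta)}{\sin\chi},\qquad M=1+\alpha L+|c|.$$

**Lemma 2.** *Assume (A1) and (A2). Let $x$ be arbitrary in Case I, and let $\|x-\hat x\|\le R$ in Case II. Then*
$$d(x)^T(x-\hat x)\ge\sigma\big(\|G(x)\|^2-r^2\big),\qquad \|d(x)\|\le M\|G(x)\|. \tag{10}$$
*Moreover $\sigma>0$, and $M$ and $1/(L\sigma)$ are bounded by absolute constants.*

*Proof.* Write $g=G(x)$. Apply Lemma 1 with $a=-\alpha g$ and $b=\frac{\sin\chi}H(\hat x-x)$, so that $x^+=\hat x$. Use
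$$H\,G(\hat x)^TT\le\frac{H^2\delta^2}{4\theta}+\theta\|T\|^2,$$
and expand $T=\alpha g\sin\chi+b\cos\chi$. Collecting the terms in $g^Tb$ on the left gives
$$d(x)^Tb\le\frac{H^2\delta^2}{4\theta}+\Delta\|b\|^2-\big[H\alpha\sin\chi-\alpha^2(\Theta\sin^2\chi+I)\big]\|g\|^2. \tag{11}$$
By the choice of $\alpha$, the bracket equals $\alpha^2(\theta+\Delta)$.

In Case I we have $\Delta=0$ and $2\theta\alpha r=Hr\sin\chi=H\delta$.

In Case II we have $\theta+\Theta=H^2r/R$ by (4). Hence $\alpha r=R\sin\chi/H\ge\|b\|$, and again $2\theta\alpha r=H\delta$. Since $\omega=1$,
$$(hh'\cos^2s)'=(h^2+h'^2)\cos^2s-hh'\sin2s\ge h^2\cos2s-hh'\sin2s.$$
Integration gives $EH^2\cos^2\chi\ge I$, so $\Delta\ge0$.

In both cases (11) therefore yields $d(x)^Tb\le\alpha^2(\theta+\Delta)(r^2-\|g\|^2)$. This is the first inequality in (10). The second follows from (A2).

By (5) and the definitions, $\theta$ and $\Theta$ lie between two absolute positive multiples of $L\chi$. Hence $\alpha L$ lies between two absolute positive constants. Together with $0\le J=O(L)$, this gives the bounds on $M$ and $\sigma$. ∎

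#### 2.1.1 The Algorithm

> **Algorithm 1.**
>
> **Input:** $x_0\in\Gamma$, an accuracy $\varepsilon\in(0,\frac12]$, and a number of iterations $N$.
>
> 1. Set $\eta=\varepsilon\sigma/M^2$.
> 2. For $k=0,\dots,N-1$, compute $d(x_k)$ from (9) and set $x_{k+1}=\Pi_\Gamma\big(x_k-\eta\,d(x_k)\big)$.
>
> **Output:** the iterate with the smallest residual.

An iteration costs two evaluations and one projection. In Case I the constants depend only on $\mu$ and $L$, so $\delta$ need not be known.

#### 2.1.2 Convergence Analysis

**Theorem 1.** *Assume (A1) and (A2). Algorithm 1 returns $x\in\Gamma$ with $\|G(x)\|\le(1+\varepsilon)r$ after*
$$N=O\Big(\frac{\kappa^2}{\varepsilon^2}\log\Big(2+\frac{\kappa\|G_0\|}{\varepsilon\delta}\Big)\Big)\ \text{ iterations in Case I},\qquad N=O\Big(\frac{LR}{\varepsilon^2\delta}\Big)\ \text{ in Case II}.$$
*The implied constants are absolute.*

*Proof.* Suppose that $\|G_k\|>(1+\varepsilon)r$ for all $k\le N$. Then $r^2\le(1-\varepsilon)\|G_k\|^2$, because $\varepsilon\le\frac12$. By (10) and the nonexpansiveness of $\Pi_\Gamma$,
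$$\begin{aligned}\|x_{k+1}-\hat x\|^2&\le\|x_k-\hat x\|^2-2\eta\sigma\varepsilon\|G_k\|^2+\eta^2M^2\|G_k\|^2\\&=\|x_k-\hat x\|^2-\Big(\frac{\varepsilon\sigma}M\Big)^2\|G_k\|^2.\end{aligned} \tag{12}$$

In Case II, (12) shows inductively that $\|x_k-\hat x\|\le R$, so Lemma 2 applies at each step. Summing (12) gives $N\le\big(MR/(\varepsilon\sigma r)\big)^2$. By (4), $r^2$ is at least an absolute multiple of $LR\delta$, and the bound follows.

In Case I, $\mu\|x_k-\hat x\|\le\|G_k\|+\delta\le2\|G_k\|$. So each step multiplies $\|x_k-\hat x\|^2$ by at most $1-\big(\varepsilon\sigma\mu/(2M)\big)^2$, and $\|x_0-\hat x\|\le2\|G_0\|/\mu$. On the other hand, $L\|x_N-\hat x\|\ge\|G_N\|-\delta\ge\varepsilon\delta$. Comparing these estimates gives the bound. ∎

**Remark 1.** Iteration (2) also tolerates inconsistency. Let $\mu>0$ and $\phi_k=G(z_k)^T(x_k-z_k)$. Suppose that $\phi_k\ge c_1\|G_k\|^2$ and $\|G(z_k)\|\le c_2\|G_k\|$. The line search of [1] ensures this for sufficient descent directions with $\|p_k\|=O(\|G_k\|)$. Since
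$$G(z)^T(z-\hat x)\ge\mu\|z-\hat x\|^2-\delta\|z-\hat x\|\ge-\frac{\delta^2}{4\mu},$$
we get
$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\frac{\gamma\phi_k}{\|G(z_k)\|^2}\Big[(2-\gamma)\phi_k-\frac{\delta^2}{2\mu}\Big].$$
Hence $\liminf\|G_k\|^2\le\delta^2/\big(2\mu c_1(2-\gamma)\big)$. For $p_k=-G_k$ and $\alpha_k=1/(2L)$, this gives the factor $\sqrt{2\kappa/(2-\gamma)}$. By Theorem 3 below, its order in $\kappa$ is optimal.

### 2.2 A Method with Two Trial Points

Case III requires a second inequality. We first construct a planar map for which (6) is an equality. It is defined in all three cases, and it is also the basis of Section 3.

For $0\le v\le\omega$, let $A_s(v)$ be the linear map whose matrix in the basis $e(s),f(s)$ is
$$\begin{pmatrix}L-Sv^2&Sv\\-Sv&\mu\end{pmatrix}.$$
Its symmetric part is at least $\mu$, because $S\omega^2=L-\mu$. Also
$$A_s(v)(e+vf)=L(e-vf),\qquad A_s(v)(f-ve)=(\mu+Sv^2)(f+ve). \tag{13}$$
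Its singular values are therefore $L$ and $\mu+Sv^2\le L$.

The polar angle of $y(s)$ is $s+\arctan v(s)$. On $[0,\chi]$ it increases from $0$ and stays below $\pi/2$. We define $\Phi=(\Phi_1,\Phi_2)$ on four consecutive sectors of the upper half-plane, with $\lambda\ge0$.

1. For $0\le s\le\chi$, put $\Phi(\lambda y(s))=\lambda L\,\bar y(s)$.
2. Between the rays through $y(\chi)$ and $f(\chi)$, put $\Phi=A_\chi(V)$.
3. For $\chi\le s\le2\chi$, put $\Phi(\lambda f(s))=\lambda\big[S\,v(2\chi-s)\,e(s)+\mu f(s)\big]$.
4. Between the rays through $f(2\chi)$ and $(-1,0)$, put $\Phi(x)=\mu x$.

The sectors fit because $\chi\le\pi/4$. On the lower half-plane, put $\Phi(t,-q)=(\Phi_1(t,q),-\Phi_2(t,q))$.

**Lemma 3.** *The map $\Phi$ is positively homogeneous and has the following properties.*

(a) *It satisfies (A2).*

(b) *$\Phi(t,0)=(Lt,0)$ for $t\ge0$, and $\Phi(t,0)=(\mu t,0)$ for $t\le0$.*

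(c) *There is $\ell>0$ with $\|\Phi(0,\ell)-(r,0)\|=\delta$. In Case II, $\ell=R$.*

*Proof.* Homogeneity and (b) are immediate. The formulas agree on common rays, so $\Phi$ is continuous.

In sector 1 the Jacobian sends $y$ to $L\bar y$. It sends $y'=(1+\omega^2)hf$ to $L\bar y'=L\big(2h'e+(1-\omega^2)hf\big)$, and hence $f$ to $Sve+\mu f$. By (13) it equals $A_s(v(s))$.

In sector 3, write $v=v(2\chi-s)$. The Jacobian sends $f$ to $Sve+\mu f$. Differentiation in $s$ shows that it sends $e$ to
$$\big(\mu+S(\omega^2-v^2)\big)e-Svf=(L-Sv^2)e-Svf.$$
So it equals $A_s(v)$.

Thus, off finitely many rays, the Jacobian has norm at most $L$ and symmetric part at least $\mu$. Integration along segments proves (a).

The point $(0,1)=e(\chi)\sin\chi+f(\chi)\cos\chi$ lies in sector 2. Hence
$$\Phi(0,1)=\sin\chi\,\big[\nu\,e(\chi)-Ef(\chi)\big],\qquad \nu=L+SV(\cot\chi-V)\ge L. \tag{14}$$
In Case I this is a positive multiple of $e(\psi)$. The same holds in Case III, where both coordinates are positive and the slope is
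$$\frac{\nu-E}{\nu+E}=\frac{1-V^2}{\omega^2+2V-V^2}=\tan\psi .$$
The distance from $(r,0)$ to the ray through $e(\psi)$ is $r\sin\psi=\delta$. This proves (c) in these two cases.

In Case II, (4) gives $R\nu\tan\chi=r$ and $(r-RE)\sin\chi=\delta$. Since $(r,0)=r\cos\chi\,e(\chi)-r\sin\chi\,f(\chi)$, formula (14) gives $\Phi(0,R)-(r,0)=\delta f(\chi)$. ∎

**Lemma 4.** *In Case III there are constants $\lambda_1>0>\lambda_2$, $\beta_1$, $\beta_2$, $\tilde I>0$ and $\tilde J$, depending only on $\mu$ and $L$, with the following property. For every $G$ satisfying (A2), all $x,a,b$, and $T=-a\sin\psi+b\cos\psi$,*
$$(G(x+b)-G(x))^TT-\sum_{j=1}^2\beta_j\big(G(x+\lambda_ja)-G(x)\big)^Tb\ \ge\ \tilde I(\|b\|^2-\|a\|^2)-2\tilde J\,a^Tb. \tag{15}$$

*Proof.* Let $B$ have columns $a,b$. Below, $Q_1,Q_2,Q$ denote linear combinations of $\|a\|^2$, $a^Tb$ and $\|b\|^2$ whose coefficients depend only on $\mu$ and $L$. We call $G=\Phi$, $x=0$, $a=(1,0)$, $b=(0,1)$ the *model configuration*.

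*First inequality.* Apply Lemma 1 to $\lambda_1a$ and $\lambda_1b$, with $\lambda_1=\sin\chi/H$. This gives
$$(G(x+b)-G(x))^TBf(\chi)-H^{-1}\big(G(x+\lambda_1a)-G(x)\big)^Tb\ge Q_1. \tag{16}$$
In the model configuration we have $D=\lambda_1L\bar y$, $\|y\|=\|\bar y\|$ and $f^TA_s(v)f=\mu$. So every estimate in the proof of Lemma 1 is an equality, and so is (16).

*Second inequality.* For $0\le s\le\pi/4$ and a constant $\lambda>0$, put
$$\tilde y(s)=\lambda\,h(s)f(\tfrac\pi2-s),\qquad P(s)=h(s)\,e(\tfrac\pi2-s)-h'(s)f(\tfrac\pi2-s).$$
Then $\tilde y(0)=(-\lambda,0)$, $P(0)=(0,1)$ and $P'=-(1+\omega^2)\tilde y/\lambda$.

At $s=\pi/4$ the curve $\tilde y$ has direction $(1-V,1+V)$, so its forward tangent meets the positive vertical axis. Choose $\lambda$ so that the meeting point is $(0,1)$, and put $\lambda_2=-\lambda$. Continue $\tilde y$ to that point with constant velocity, keeping $P$ constant.

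For $D=G(x+B\tilde y)-G(x)$, assumption (A2) gives, almost everywhere,
$$D'^TBP\le\tfrac L2\big(\lambda^{-1}\|B\tilde y'\|^2+\lambda\|BP\|^2\big).$$
On the curved part it also gives
$$D^TBP'\le-\mu(1+\omega^2)\lambda^{-1}\|B\tilde y\|^2,$$
while $P'=0$ on the straight part. Integrating $(D^TBP)'$ and dividing by $H$, we obtain
$$(G(x+b)-G(x))^TB\big(e(\chi)-Vf(\chi)\big)-H^{-1}\big(G(x+\lambda_2a)-G(x)\big)^Tb\le Q_2. \tag{17}$$
In the model configuration, the curved part lies in sector 3, where $\Phi(\tilde y)^T\tilde y=\mu\|\tilde y\|^2$. The straight part lies in sector 2. On both parts $\|\tilde y'\|=\lambda\|P\|$, and $D'=\lambda LP$ by (13). So (17) is also an equality there.

*Combination.* Multiply (16) by $\nu+EV>0$ and (17) by $E<0$, and add. The planar vector in the first term becomes $\nu f(\chi)+Ee(\chi)$. By (14) and the lines after it, this is a positive multiple of $f(\psi)$. After normalization, the left side of (15) is therefore at least some $Q$, with equality in the model configuration.

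In that configuration the left side of (15) vanishes, because $\Phi(0,1)\perp f(\psi)$ and $\Phi_2(t,0)=0$. So the coefficients of $\|a\|^2$ and $\|b\|^2$ in $Q$ are opposite, and $Q$ has the stated form.

Finally, take $G(x)=Lx$, $b=0$ and $a\ne0$. The left side of (15) is zero. The inequality is strict, because (8) is strict. Hence $\tilde I>0$. ∎

#### 2.2.1 The Algorithm

Put
$$\theta=\frac{\tilde I}{\cos^2\psi},\qquad \alpha=\frac{\sin\psi}{2\theta},\qquad \tilde c=\cos\psi+\alpha(2\tilde J-\theta\sin2\psi).$$

> **Algorithm 2.** Run Algorithm 1 with
> $$d(x)=\sum_{j=1}^2\beta_j\Big[G\big(x-\lambda_j\alpha G(x)\big)-G(x)\Big]+\tilde c\,G(x),$$
> $$\sigma=\frac{\sin^2\psi}{4\theta},\qquad M=|\tilde c|+\alpha L\sum_j|\beta_j\lambda_j|.$$

The two trial points lie on opposite sides of $x_k$, along the line spanned by $G_k$.

#### 2.2.2 Convergence Analysis

**Theorem 2.** *Assume (A1) and (A2) in Case III. Algorithm 2 returns $x\in\Gamma$ with $\|G(x)\|\le(1+\varepsilon)\rho(\kappa)\delta$ after $O\big(\varepsilon^{-2}\log(2+\|G_0\|/(\varepsilon\delta))\big)$ iterations. The implied constant depends only on $\mu$ and $L$.*

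*Proof.* In (15), take $a=-\alpha G(x)$ and $b=\hat x-x$. Use $G(\hat x)^TT\le\delta^2/(4\theta)+\theta\|T\|^2$ and expand as in (11). The terms in $\|b\|^2$ cancel, and we get
$$d(x)^T(\hat x-x)\le\frac{\delta^2-\sin^2\psi\,\|G(x)\|^2}{4\theta}.$$
Thus (10) holds for every $x$, and the proof of Case I of Theorem 1 applies. ∎

## 3 Worst-Case Test Problems

We now show that the target $r$ cannot be lowered. Fix $\varepsilon\in(0,1)$, and write points of $\mathbb R^n$ as $x=(t,w)$ with $t\in\mathbb R$. Let $K\subset\mathbb R^{n-1}$ be a closed convex set containing $0$. Decompose
$$w=\Pi_K(w)+qu,\qquad q=\operatorname{dist}(w,K),\qquad \|u\|=1,$$
and define
$$G_K(t,w)=\Big(\Phi_1(t,q)-(1-\varepsilon)r,\ \ \mu\,\Pi_K(w)+\Phi_2(t,q)\,u\Big). \tag{18}$$
When $q=0$ the choice of $u$ does not matter, since $\Phi_2(t,0)=0$.

**Lemma 5.** *The map $G_K$ satisfies (A2).*

*Proof.* Take two points, and mark the quantities belonging to the second with a prime. Put
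$$X=(t-t',\,qu-q'u'),\qquad Y=\big(0,\,\Pi_K(w)-\Pi_K(w')\big),$$
$$F=\big(\Phi_1(t,q)-\Phi_1(t',q'),\ \Phi_2(t,q)u-\Phi_2(t',q')u'\big).$$
Then $x-x'=X+Y$ and $G_K(x)-G_K(x')=F+\mu Y$.

The quantities $F^TX-\mu\|X\|^2$ and $L^2\|X\|^2-\|F\|^2$ are affine functions of $u^Tu'\in[-1,1]$. At the endpoints they are nonnegative, by Lemma 3(a) for the points $(t,q)$ and $(t',\pm q')$. Hence they are always nonnegative.

Next,
$$X^TY=q\,u^T\big(\Pi_K(w)-\Pi_K(w')\big)+q'u'^T\big(\Pi_K(w')-\Pi_K(w)\big),$$
and both terms are nonnegative by the characterization of the projection. The product $F^TY$ is the same sum with $q,q'$ replaced by $\Phi_2(t,q),\Phi_2(t',q')$. Comparing $(t,q)$ with $(t,0)$ in (A2) gives $\mu q\le\Phi_2(t,q)\le Lq$. Therefore
$$0\le\mu X^TY\le F^TY\le LX^TY.$$
It follows that $(F+\mu Y)^T(X+Y)\ge\mu\|X+Y\|^2$, and that
$$\|F+\mu Y\|^2\le L^2\|X\|^2+2\mu LX^TY+\mu^2\|Y\|^2\le L^2\|X+Y\|^2.\qquad∎$$

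The next lemma relates the residual to the distance from the origin to the boundary of $K$.

**Lemma 6.**

(a) *Suppose that $\iota u\in K\subset\{w:u^Tw\le\iota\}$ for a unit vector $u$ and some $\iota\ge0$. Then $\hat x=\big(0,(\iota+(1-\varepsilon)\ell)u\big)$ satisfies $\|G_K(\hat x)\|\le(1-\varepsilon)\delta+\mu\iota$.*

(b) *Suppose that $K$ contains the ball of radius $\Lambda$ about $0$, and let $t\le0$. Then $\|G_K(t,w)\|\ge(1-\varepsilon)r$ if $w\in K$, and $\|G_K(t,w)\|\ge\mu\Lambda$ if $w\notin K$.*

*Proof.* In (a), the projection onto $K$ is $\iota u$, and $q=(1-\varepsilon)\ell$. The claim follows from Lemma 3(c), homogeneity and the triangle inequality.

In (b), if $w\in K$, the first component of (18) is $\mu t-(1-\varepsilon)r\le-(1-\varepsilon)r$. If $w\notin K$, then $u^T\Pi_K(w)=\max_{w'\in K}u^Tw'\ge\Lambda$. So the second component of (18) has inner product at least $\mu\Lambda$ with $u$. ∎

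**Theorem 3.** *Let $n\ge3$ and $x_0=0$.*

- *In Cases I and III, let $\Gamma=\{t\le0\}$ and $\xi=\varepsilon/\rho(\kappa)$.*
- *In Case II, let $\Gamma=\{t\le0,\ \|x\|\le R\}$ and $\xi=\varepsilon$.*

*Consider any randomized algorithm that evaluates $G$ at no more than $N$ points of $\mathbb R^n$ and returns a point $x\in\Gamma$. There is a map $G$ satisfying (A1) and (A2) for which*
$$\Pr\big[\|G(x)\|<(1-\varepsilon)r\big]\le(N+1)\exp\big(-(n-1)\xi^2/2\big).$$

*Proof.* Put $\Lambda=r/\mu$ if $\mu>0$, and $\Lambda=R$ if $\mu=0$. Let $K_0$ be the ball of radius $\Lambda$ about $0$. For a unit vector $u$, let
$$K_u=K_0\cap\{w:u^Tw\le\xi\Lambda\}.$$
Apply Lemma 6(a) with $\iota=\xi\Lambda$. If $\mu>0$, then $\mu\iota=\varepsilon\delta$. If $\mu=0$, then $\hat x=(0,Ru)$. So every $G_{K_u}$ satisfies (A1), and it satisfies (A2) by Lemma 5. On the other hand, Lemma 6(b) gives $\|G_{K_0}\|\ge(1-\varepsilon)r$ throughout $\Gamma$.

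If $u^Tw\le\xi\|w\|$, then $\Pi_{K_0}(w)\in K_u$. The two projections then coincide, and $G_{K_u}(t,w)=G_{K_0}(t,w)$. For fixed $w$ and uniformly random $u$, this condition fails with probability at most $\exp(-(n-1)\xi^2/2)$, by the spherical cap estimate [14, Lemma 2.2].

Fix the random choices of the algorithm and run it on $G_{K_0}$. Its queries and its output are at most $N+1$ points, and they do not depend on $u$. Unless the condition fails at one of them, the run on $G_{K_u}$ is identical, and its output has residual at least $(1-\varepsilon)r$. A union bound and an average over the random choices show that some $u$ has the stated property. ∎

### 3.1 Explicitly Given Problems

The difficulty remains when the algorithm is given a formula for $G$. Fix rational numbers $0<\mu<L$, $\delta$ and $\varepsilon$. Let $K$ be given as a coordinate projection of the solution set of a rational system of linear inequalities. Computing $\Pi_K$ is then a convex quadratic program, which is solvable in polynomial time [15]. Since $\Phi$ is a fixed explicit planar map, $G_K$ can be evaluated to any prescribed precision in polynomial time.

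We use the following consequence of the PCP theorem [16] and parallel repetition [17]. A *label cover instance* consists of a bipartite graph with edge set $\mathcal E$, an alphabet $\Sigma$, and a set $C_{ij}\subset\Sigma^2$ of admissible label pairs for each edge $ij$. For every $\eta_0>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish the following two cases:

- some labeling of the vertices is admissible on every edge;
- every labeling is admissible on at most $\eta_0|\mathcal E|$ edges.

**Theorem 4.** *Let $\Gamma=\{t\le0\}$. Given $K$, it is NP-hard to distinguish*
$$\min_\Gamma\|G_K\|\le\delta\qquad\text{from}\qquad\min_\Gamma\|G_K\|\ge(1-\varepsilon)\rho(\kappa)\delta .$$
*Hence, unless P = NP, no polynomial-time algorithm approximates the least residual within a fixed factor smaller than $\rho(\kappa)$.*

*Proof.* We first obtain a gap for norm maximization over a polytope. Such gaps are known [13], and we derive the form that we need.

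Take $\eta_0=\big(\varepsilon/(2\rho)\big)^2$. Let $\mathcal P$ consist of the vectors $\zeta$, indexed by $ij\in\mathcal E$ and $(a,b)\in C_{ij}$, for which there are probability distributions $\pi_i$ on $\Sigma$, one for each vertex, with
$$0\le\zeta_{ij,ab}\le\min\{\pi_i(a),\pi_j(b)\}.$$
In the first case, point masses at an admissible labeling give $\max_{\mathcal P}\|\zeta\|^2\ge|\mathcal E|$. In the second case, every $\zeta\in\mathcal P$ satisfies
$$\|\zeta\|^2\le\sum_{ij\in\mathcal E}\ \sum_{(a,b)\in C_{ij}}\pi_i(a)\pi_j(b)\le\eta_0|\mathcal E|.$$
Indeed, the sum is the expected number of admissible edges when the labels are drawn independently from the $\pi_i$.

Choose a rational $\tau$ with $\varepsilon\delta/2\le\mu\tau/\sqrt{|\mathcal E|}\le\varepsilon\delta$, and put
$$K=\{w:\ w^T\zeta\le\tau\ \text{ for all }\zeta\in\mathcal P\}.$$
Linear programming duality gives, in polynomial time, a description of $K$ of the required form.

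In the first case, let $\zeta^*$ have the largest norm in $\mathcal P$. The hypothesis of Lemma 6(a) holds with $u=\zeta^*/\|\zeta^*\|$ and $\iota=\tau/\|\zeta^*\|\le\varepsilon\delta/\mu$. So the least residual is at most $\delta$.

In the second case, $K$ contains the ball of radius $\Lambda=\tau/\sqrt{\eta_0|\mathcal E|}$, and $\mu\Lambda\ge\rho\delta=r$. By Lemma 6(b), the least residual is at least $(1-\varepsilon)r$. ∎

## Conclusion

When a strongly monotone Lipschitz equation has no solution in $\Gamma$, the factor $\rho(\kappa)$ in (3) separates the residuals that can be reached efficiently from those that cannot. Projection methods with one or two trial points come arbitrarily close to it. For merely monotone maps, (4) plays the same role.

We have not shown that the iteration counts are optimal, and we have not treated $\mu=0$ with $\delta>0.4LR$. The methods also require $L$ and $\mu$, or $L$, $R$ and $\delta$ when $\mu=0$. Whether a line search can reach the same thresholds without these constants remains open.
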